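# A Short Proof of Universality for Equivariant Set Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Segol and Lipman (2020) showed that PointNet cannot approximate every continuous permutation equivariant function, that one linear transmission layer removes this limitation, and that a fixed width then suffices with ReLU activation. Earlier proofs rest on multi-symmetric polynomials or on embedding theorems for multisets, and the width bound needs a separate theorem on narrow networks.

We give an elementary proof of the whole theorem that uses none of these results and yields a smaller width. Each element pools the numbers $\log(1+u^Tx_j)$ over the other elements. The sums record values of a product of linear factors, and so they determine those elements. The output is then read off by a maximum of finitely many cones, which a ReLU network computes with one spare neuron. The only background needed is compactness, linear algebra, and unique factorization of polynomials.

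## 1 Introduction

A function that assigns an output in $\mathbb R^l$ to each element of a set $x_1,\dots,x_n\in\mathbb R^k$ should not depend on how the elements are listed. That is, it should be *permutation equivariant*. PointNet (Qi et al., 2017), in the form considered here, achieves this by applying one multi-layer perceptron (MLP) to each element separately. DeepSets (Zaheer et al., 2017) also lets the elements communicate through *linear transmission layers* $X\mapsto\mathbf 1\mathbf 1^TX$.

Segol and Lipman (2020) proved that a single such layer gives universality. They approximate the target by a polynomial, symmetrize it, and characterize all equivariant polynomials using results of Briand (2004) and Rydh (2007). They then bound the width with the theorem of Hanin and Sellke (2017). Hutter (2020) and Alberti et al. (2023) also argue through polynomials; the latter give a second proof with discontinuous maps. Pacini et al. (2026) treat general finite groups without restricting the width. Siegel et al. (2026) prove approximation rates, using widths that grow with the accuracy.

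The simplest earlier route we know goes back to the invariant case in Zaheer et al. (2017). One shows that some sum of features is injective on multisets and has a continuous inverse (Amir et al., 2023; Tabaghi and Wang, 2024; for equivariant maps, Wang et al., 2024). To get a network of bounded width, one extends the resulting decoder to a cube and applies the theorem of Hanin and Sellke. This is quick to state, but the work lies in the injectivity theorem and the narrow network theorem. In this paper we prove the following from scratch.

**Theorem 1.** *Let $n\ge2$ and $k,l\ge1$, and consider maps $\mathbb R^{n\times k}\to\mathbb R^{n\times l}$.*

*(i) PointNet fails to be equivariant universal.*

*(ii) PointNet with one linear transmission layer (PointNetST) is equivariant universal. This holds for ReLU and for every activation for which ordinary MLPs are universal.*

*(iii) For ReLU, the networks in (ii) can be taken of width*
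$$\omega\le k+l+\binom{n-1+k}{k}.$$

This contains Theorem 1 of Segol and Lipman, whose bound is the larger number $k+l+\binom{n+k}{k}$. As in their paper, it has the following consequence.

**Corollary 1.** *DeepSets is equivariant universal.*

All the approximation theory we need is in one statement, which builds the network both before and after the transmission layer. Norms are maximum norms throughout.

**Theorem 2.** *Let $D$ be a nonempty compact metric space. Let $E:D\to\mathbb R^d$ and $h:D\to\mathbb R^q$ be continuous, and suppose that $E(a)=E(b)$ implies $h(a)=h(b)$. For every $\epsilon>0$ there is a Lipschitz map $\psi:\mathbb R^d\to\mathbb R^q$ with $\|\psi\circ E-h\|\le\epsilon$ on $D$, such that on any given bounded set the map $z\mapsto(z,\psi(z))$ is computed exactly by a ReLU MLP of width $d+q+1$.*

Each of the three steps of the earlier route is shortened or removed:

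| Step | Earlier route | This paper |
|---|---|---|
| The pooled sum determines the multiset | Multi-symmetric polynomials, Newton's identities with projections, or a finite witness theorem | Exponentiate and factor (Lemma 1) |
| Decoder | Continuous inverse on the quotient, extension, then approximation | One explicit formula (Lemma 2) |
| Width | Hanin–Sellke theorem | A three-line loop that evaluates the formula (Lemma 3) |

The ingredients have precedents. Reducing to the first output row appears in Sannai et al. (2019) and in Segol and Lipman. Pooling over the other $n-1$ elements appears in Alberti et al. (2023). Encoding a multiset by a product of linear forms is classical (see Briand, 2004), and Tabaghi and Wang (2024) recover such a product from power sums. The cone formula is McShane's (1934). Hong et al. (2026) realize such formulas by wide ReLU networks and apply them to DeepSets. Running maxima in narrow networks come from Hanin (2017) and Hanin and Sellke (2017), and the layout with one spare neuron is the register model of Kidger and Lyons (2020).

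Our contribution is the proof that results from two shortcuts. We pool logarithms, so the product is available without symmetric function theory. We also place the cones directly on the pooled features, so no exact decoder is ever constructed.

## 2 Preliminaries

**Equivariant maps.** A set is stored as a matrix $X\in\mathbb R^{n\times k}$ with rows $x_1,\dots,x_n$, and $\sigma\cdot X$ denotes $X$ with its rows permuted by $\sigma\in S_n$. A map $H$ with values in $\mathbb R^{n\times l}$ is *equivariant* if $H(\sigma\cdot X)=\sigma\cdot H(X)$ for all $\sigma$ and $X$. We write $H(X)_i$ for the $i$-th output row, $\mathbf 1$ for the all-ones vector, and $K=[0,1]^{n\times k}$.

**Sums of logarithms.** An element already knows its own value, so it only has to learn the other $n-1$. Put $m=\binom{n-1+k}{k}-1$.

**Lemma 1.** *There are $u_1,\dots,u_m\in[0,1]^k$ such that, with*
$$\beta(x)=\big(\log(1+u_1^Tx),\dots,\log(1+u_m^Tx)\big),$$
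*the sum $\sum_{j=1}^{n-1}\beta(x_j)$ determines $x_1,\dots,x_{n-1}\in[0,1]^k$ up to order.*

*Proof.* Let $V$ be the space of polynomials in $u\in\mathbb R^k$ of degree at most $n-1$ with zero constant term. It has dimension $m$. Choose points one at a time: if a nonzero member of $V$ vanishes at all points chosen so far, add a point of $[0,1]^k$ where it does not vanish. Each choice lowers by one the dimension of the subspace vanishing at the chosen points. After $m$ choices that subspace is zero.

Suppose $\sum_j\beta(x_j)=\sum_j\beta(y_j)$. Exponentiating shows that the polynomials
$$\prod_{j=1}^{n-1}(1+u^Tx_j)\qquad\text{and}\qquad\prod_{j=1}^{n-1}(1+u^Ty_j)$$
agree at $u_1,\dots,u_m$. Their difference lies in $V$, so they are equal. Their nonconstant factors are irreducible and have constant term $1$. By unique factorization, the nonzero $x_j$ and the nonzero $y_j$ coincide with multiplicity. The remaining vectors in both lists are zero. ∎

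## 3 Maxima of cones

This section proves Theorem 2. For a constant $C>0$ and a nonempty finite set $N\subset D$, define
$$\psi_j(z)=\max_{b\in N}\big(h_j(b)-C\|z-E(b)\|\big),\qquad j=1,\dots,q.\tag{1}$$
The map $\psi=(\psi_1,\dots,\psi_q)$ is $C$-Lipschitz. We need two lemmas about it.

**Lemma 2.** *Under the hypotheses of Theorem 2, there are $C$ and $N$ for which $\|\psi\circ E-h\|\le\epsilon$ on $D$.*

*Proof.* Put $\eta=\epsilon/3$. The pairs $(a,b)$ with $\|h(a)-h(b)\|\ge\eta$ form a compact set on which $E(a)\ne E(b)$. The ratio $\|h(a)-h(b)\|/\|E(a)-E(b)\|$ is therefore bounded there by some $C>0$. Hence
$$\|h(a)-h(b)\|\le\eta+C\|E(a)-E(b)\|\qquad\text{for all }a,b\in D.\tag{2}$$
By compactness, choose a finite $N$ such that every $a\in D$ has some $b\in N$ with $C\|E(a)-E(b)\|\le\eta$. At $z=E(a)$, inequality (2) shows that every term in (1) is at most $h_j(a)+\eta$, and that the term for this $b$ is at least $h_j(a)-3\eta$. ∎

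**Lemma 3.** *On any bounded subset of $\mathbb R^d$, the map $z\mapsto(z,\psi(z))$ is computed by a ReLU MLP of width $d+q+1$.*

*Proof.* Regard the neurons as registers $(z,y,r)\in\mathbb R^d\times\mathbb R^q\times\mathbb R$. If $w$ is one register and $g$ is an affine function of the others, then the update
$$w\leftarrow\max(w,g)=\mathrm{ReLU}(w-g)+g$$
takes one ReLU layer between two affine maps. The other registers are bounded, so they pass through unchanged as $v=\mathrm{ReLU}(v+M)-M$ for large $M$. Consecutive affine maps merge. Thus any finite sequence of such updates and affine maps is an MLP of the stated width.

Start each $y_j$ at a constant lower bound for $\psi_j$ on the given set. For each $b\in N$ in turn:

1. set $r\leftarrow0$;
2. for each $p\le d$ and both signs, set $r\leftarrow\max\big(r,\pm(z_p-E_p(b))\big)$;
3. for each $j\le q$, set $y_j\leftarrow\max\big(y_j,\,h_j(b)-Cr\big)$.

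After step 2 we have $r=\|z-E(b)\|$, so the loop ends with $y=\psi(z)$. Output $(z,y)$. ∎

*Proof of Theorem 2.* Take $\psi$ from Lemma 2 and apply Lemma 3. ∎

## 4 Universality with one transmission layer

The models are those of Segol and Lipman. A network has the form $F=L_s\circ\nu\circ\dots\circ\nu\circ L_1$, where the activation $\nu$ acts entrywise and each layer is
$$L(X)=XA+\tfrac1n\mathbf 1\mathbf 1^TXB+\mathbf 1c^T.\tag{3}$$
Its width $\omega$ is the largest number of columns in the input or output of a layer. *DeepSets* allows all layers of the form (3). *PointNet* requires $B=0$ in every layer, so it applies one MLP to each row. *PointNetST* allows $B\ne0$ in one layer.

**Definition 1.** A model is *equivariant universal* if, for every continuous equivariant $H:K\to\mathbb R^{n\times l}$ and every $\epsilon>0$, it contains a network $F$ with $\|F(X)-H(X)\|<\epsilon$ for all $X\in K$.

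*Proof of Theorem 1.* For (i) we use the same example as Segol and Lipman. Let every entry of $H(X)$ be the sum of the first column of $X$. Compare the zero matrix with the matrix whose only nonzero entry is a $1$ in position $(2,1)$. They have the same first row, so a PointNet gives them the same first output row. The targets differ by $1$, so one of the two errors is at least $1/2$.

We prove (ii) and (iii) together, starting with ReLU. Fix $H$ and $\epsilon$, and define on $K$
$$E(X)=\Big(x_1,\sum_{j\ne1}\beta(x_j)\Big)\in\mathbb R^{k+m},\qquad h(X)=H(X)_1.$$
If $E(X)=E(Y)$, then Lemma 1 gives $Y=\sigma\cdot X$ for some $\sigma$ fixing $1$, and equivariance gives $h(X)=h(Y)$. Theorem 2 therefore supplies a $C$-Lipschitz map $\psi$ with $\|\psi\circ E-h\|\le\epsilon/3$. Applying this bound to $X$ with rows $1$ and $i$ exchanged gives
$$\Big\|\psi\Big(x_i,\sum_{j\ne i}\beta(x_j)\Big)-H(X)_i\Big\|\le\frac\epsilon3\qquad\text{for all }X\in K\text{ and all }i.\tag{4}$$

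Use Theorem 2 again, now with the identity map of $[0,1]^k$ and the target $\beta$. It supplies $\phi$ with $\|\phi-\beta\|\le\epsilon/(3Cn)$ on $[0,1]^k$. Define
$$F(X)_i=\psi\Big(x_i,\sum_{j\ne i}\phi(x_j)\Big).$$
By (4) and the Lipschitz bound, $\|F-H\|\le2\epsilon/3$ on $K$.

On $K$, the map $F$ is computed in three stages, each with bounded inputs:

1. Apply $x\mapsto(x,\phi(x))$ to each row. This is an MLP of width $k+m+1$.
2. Apply $[X,Z]\mapsto[X,\ \mathbf 1\mathbf 1^TZ-Z]$. This is (3) with $A=\mathrm{diag}(I_k,-I_m)$, $B=\mathrm{diag}(0,nI_m)$ and $c=0$.
3. Apply $\psi$ to each row. This is an MLP of width $k+m+l+1$.

Stage 2 merges with the row-wise affine maps on either side of it into one layer of the form (3). So $F$ is a PointNetST of width $k+l+m+1=k+l+\binom{n-1+k}{k}$. This proves (iii), and (ii) for ReLU.

Finally, let $\nu$ be any activation whose MLPs uniformly approximate all continuous maps on cubes, and let $0<\delta\le1/n$. Replace stage 1 by a $\nu$-MLP with error at most $\delta$. The rows entering stage 3 move by at most $n\delta\le1$, so they stay in a fixed cube. Replace $\psi$ by a $\nu$-MLP with error at most $\delta$ on that cube. In total $F$ changes by at most $(Cn+1)\delta$, which is below $\epsilon/3$ for small $\delta$. ∎

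*Proof of Corollary 1.* Every PointNetST is a DeepSets network. ∎

**Scope.** The assumption on $\nu$ in (ii) is also used in the original proof. It is necessary, because on inputs with identical rows each layer (3) acts as an ordinary affine layer. The assumption $n\ge2$ matters only for (i). For $n=1$, parts (ii) and (iii) concern ordinary MLPs, and the width bound is Theorem 2 with $E$ the identity.

The corollary of Segol and Lipman also lists the max-pooling model PointNetSeg, which we do not claim. Max pooling ignores multiplicities, so that model gives the same first output on the scalar inputs $(0,0,1)$ and $(0,1,1)$, and cannot approximate their sums. See Bueno and Hylton (2021) for limitations of this kind.

## 5 Conclusions

The universality of PointNetST, including its width bound, follows from two facts. Sums of logarithms determine a multiset, and a narrow ReLU network can approximate any continuous function on a compact space from continuous features that determine its values. The characterization of equivariant polynomials by Segol and Lipman is not needed for this purpose, and we have not reproved it. We do not claim that the width is optimal. Appendix A shows that a standard projection makes it linear in $nk$.

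## References

- S. Alberti, N. Dern, L. Thesing, G. Kutyniok (2023). Sumformer: universal approximation for efficient Transformers. arXiv:2307.02301.
- T. Amir, S. J. Gortler, I. Avni, R. Ravina, N. Dym (2023). Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*. arXiv:2306.06529.
- E. Briand (2004). When is the algebra of multisymmetric polynomials generated by the elementary multisymmetric polynomials? *Beiträge zur Algebra und Geometrie* 45.
- C. Bueno, A. Hylton (2021). On the representation power of set pooling networks. *NeurIPS*.
- N. Dym, S. J. Gortler (2024). Low-dimensional invariant embeddings for universal geometric learning. *Foundations of Computational Mathematics*.
- B. Hanin (2017). Universal function approximation by deep neural nets with bounded width and ReLU activations. arXiv:1708.02691.
- B. Hanin, M. Sellke (2017). Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278.
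- R. Hong, H. Ghoukasian, A. Kratsios (2026). A closed-form formula for consistent Lipschitz regression on metric spaces with sparse neural network realizations. arXiv:2609.03129.
- M. Hutter (2020). On representing (anti)symmetric functions. arXiv:2007.15298.
- P. Kidger, T. Lyons (2020). Universal approximation with deep narrow networks. *COLT*. arXiv:1905.08539.
- E. J. McShane (1934). Extension of range of functions. *Bulletin of the AMS* 40.
- M. Pacini, M. Petrache, B. Lepri, S. Trivedi, R. Walters (2026). On universality of deep equivariant networks. *ICLR*. arXiv:2510.15814.
- C. R. Qi, H. Su, K. Mo, L. J. Guibas (2017). PointNet: deep learning on point sets for 3D classification and segmentation. *CVPR*.
- D. Rydh (2007). A minimal set of generators for the ring of multisymmetric functions. *Annales de l'Institut Fourier* 57.
- A. Sannai, Y. Takai, M. Cordonnier (2019). Universal approximations of permutation invariant/equivariant functions by deep neural networks. arXiv:1903.01939.
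- N. Segol, Y. Lipman (2020). On universal equivariant set networks. *ICLR*. arXiv:1910.02421.
- J. W. Siegel, S. Hordan, H. Lawrence, A. Syed, N. Dym (2026). Quantitative approximation rates for group equivariant learning. arXiv:2602.20370.
- P. Tabaghi, Y. Wang (2024). Universal representation of permutation-invariant functions on vectors and tensors. *ALT*. arXiv:2310.13829.
- P. Wang, S. Yang, S. Li, Z. Wang, P. Li (2024). Polynomial width is sufficient for set representation with high-dimensional features. *ICLR*. arXiv:2307.04001.
- M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov, A. Smola (2017). Deep sets. *NeurIPS*.

## A Linear width

This appendix is not needed for Theorem 1. It is known that $2(n-1)k+1$ pooled features can determine $n-1$ vectors in $\mathbb R^k$ (Dym and Gortler, 2024; Amir et al., 2023). Whitney's classical projection argument recovers this count from Lemma 1.

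Suppose $\beta:[0,1]^k\to\mathbb R^m$ is Lipschitz, its sums determine $n-1$ vectors up to order, and $m>2(n-1)k+1$. The vectors
$$\lambda\sum_{j=1}^{n-1}\big(\beta(x_j)-\beta(y_j)\big),\qquad\lambda\in\mathbb R,\quad x_j,y_j\in[0,1]^k,$$
form the image of a locally Lipschitz map of $2(n-1)k+1$ variables. This image has measure zero in $\mathbb R^m$. Choose $v$ outside it, and a linear map $P:\mathbb R^m\to\mathbb R^{m-1}$ with kernel $\mathbb Rv$. No nonzero difference of two sums lies in this kernel, so sums of $P\beta$ still determine the vectors up to order.

Start from Lemma 1 and repeat until $m\le2(n-1)k+1$. Section 4 uses only the continuity of $\beta$ and this determining property. Hence ReLU PointNetST is also equivariant universal with
$$\omega\le(2n-1)k+l+2.$$
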